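# Coincidence and Separation of Score Matching and Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching estimates the parameters of a density model without computing its partition function. It agrees with maximum likelihood for Gaussian models, which Lyu noted as the only case known at the time. We study how far this agreement extends among smooth positive densities. First, we construct non-Gaussian examples. In every dimension $d\ge2$ there is a family with $d(d-1)/2$ parameters, arbitrarily far from Gaussian, on which the two methods have the same objective up to a parameter-free term. On the line, every sufficiently light-tailed density lies in infinitely many one-parameter families on which they have equivalent estimating equations. Second, we prove limits on such examples. On the line, agreement for two or more parameters forces the family to be Gaussian. In every dimension, so does the presence of a location or a scale parameter. Neither result assumes an exponential family.

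## 1 Introduction

Maximum likelihood is asymptotically efficient, but it requires a partition function that is often intractable. Score matching [Hyv05] removes this requirement by fitting the gradient of the log density. Lyu [Lyu09] connected the two methods by showing that the Fisher divergence is, up to a constant factor, the derivative of the Kullback-Leibler (KL) divergence under Gaussian smoothing. He observed that their solutions may nevertheless be very different, the Gaussian model being the only exception then known [Lyu09, Section 3, item 3].

Later work added Gaussian submodels [FL15], a criterion for agreement, and the family of densities proportional to $x^{2\beta}e^{-\theta x^2}$, $\beta\in\mathbb N$ [NY26]. The last describes the length of a Gaussian vector, given a random sign. Two questions remain. Can the methods agree on families that are not derived from Gaussian ones? And how rich can such a family be?

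We answer the first question with two constructions, one from a nonlinear Schrödinger equation and one from a flow along eigenfunctions. We settle the second on the line: a non-Gaussian family on which the methods agree can have one parameter and no more. In higher dimensions, such a family can contain all rotations of its members, but not their translations or dilations. Consequently, score matching is strictly less efficient than maximum likelihood in large classes of models.

Section 2 gives the background. Section 3 constructs the family with identical objectives, and Section 4 treats the line. Section 5 treats location and scale parameters and compares the results with earlier work. Section 6 concludes. All lemmas are proved in the Appendix.

## 2 Background

Let $q_\theta$ be probability densities on $\mathbb R^d$, with $\theta$ in an open subset $\Theta$ of $\mathbb R^k$. A manifold of parameters is handled chart by chart. Write $\ell(x,\theta)=\log q_\theta(x)$. The operators $\nabla$ and $\triangle$ act on $x$, and $E$ denotes expectation under $q_\theta$.

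Maximum likelihood maximizes the average of $\ell$ over the data. Score matching minimizes the average of

$$S(x,\theta)=\triangle\ell+\tfrac12|\nabla\ell|^2 .$$

When integration by parts is valid, the Fisher divergence $D_F(p\|q_\theta)=\int p\,|\nabla\log(p/q_\theta)|^2$ equals $2\int pS$ plus a term independent of $\theta$ [Hyv05].

Put $u_i=\partial\ell/\partial\theta_i$, and let $V=V_\theta$ be the span of $u_1,\dots,u_k$ as functions of $x$. The Langevin generator of $q=q_\theta$ is

$$Lf=\triangle f+\nabla\ell\cdot\nabla f=q^{-1}\nabla\cdot(q\nabla f).$$

Differentiating $S$ gives

$$\partial S/\partial\theta_i=Lu_i. \tag{1}$$

Thus the likelihood equation sets the data average of $u=(u_1,\dots,u_k)^T$ to zero, and the score matching equation does the same for $Lu$.

### 2.1 Exact families

**Definition 1.** *A family is* regular *if $\ell$ is $C^\infty$ on $\mathbb R^d\times\Theta$ and, for every $\theta$, the $u_i$ are linearly independent, have mean zero, and satisfy $u_i,Lu_i\in L^2(q_\theta)$. A regular family is* exact *if, for every $\theta$, there is an invertible matrix $A(\theta)$ such that*

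$$\nabla_\theta S(x,\theta)=-A(\theta)\nabla_\theta\ell(x,\theta)\qquad\text{for all }x. \tag{2}$$

In an exact family, the two estimating equations have the same solutions on every data set. We need no separate decay assumptions, because of the following standard facts.

**Lemma 1.** *Let $q$ be a smooth positive density, and let $f,g$ be smooth.*

*(a) If $f,g,Lf,Lg\in L^2(q)$, then $\nabla f,\nabla g\in L^2(q)$ and $E[gLf]=-E[\nabla f\cdot\nabla g]$.*

*(b) If $Lf=0$ and $|\nabla f|\le\rho+|x|$ for some $\rho\in L^2(q)$, then $f$ is constant.*

Define $I=E[uu^T]$, $H_{ij}=E[\nabla u_i\cdot\nabla u_j]$ and $K=E[(Lu)(Lu)^T]$, and set

$$\Sigma_{ML}=I^{-1},\qquad \Sigma_{SM}=H^{-1}KH^{-1}.$$

These are the asymptotic covariances of the two estimators under the usual conditions for M-estimation. The equivalence of (ii) and (iii) below is the criterion of [NY26, Theorem 3], in different notation.

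**Lemma 2.** *In a regular family, $\Sigma_{SM}\succeq\Sigma_{ML}$. At each $\theta$, the following are equivalent:*

*(i) Eq.(2) holds with an invertible $A(\theta)$;*

*(ii) $LV\subset V$;*

*(iii) $\Sigma_{SM}=\Sigma_{ML}$;*

*(iv) whenever $\theta$ solves the likelihood equation for a finite, positively weighted data set, it also solves the score matching equation.*

*When these hold, $L$ is symmetric and negative definite on $V\subset L^2(q_\theta)$.*

Condition (ii) is easy to meet at a single density, by choosing eigenfunctions of $L$ for the $u_i$. The difficulty is to keep it true as $\theta$ moves, since $L$ moves too. The next lemma records the resulting constraint. For $f=\sum a_iu_i$ and $g=\sum b_ju_j$, put

$$B(f,g)=\sum_{i,j}a_ib_j\frac{\partial^2\ell}{\partial\theta_i\partial\theta_j}.$$

**Lemma 3.** *In an exact family, all $f,g\in V$ satisfy*

$$\nabla f\cdot\nabla g+LB(f,g)-B(f,Lg)\in V. \tag{3}$$

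*If $f,g\in V$ are eigenfunctions of $L$ with different eigenvalues, then $\nabla f\cdot\nabla g\in V$.*

## 3 A Non-Gaussian Family with Identical Objectives

Suppose that $S+\ell$ is a radial function of $x$, although $\ell$ is not. Rotating the density then leaves $S+\ell$ unchanged, so minimizing $S$ over rotations is the same as maximizing $\ell$. We show that such densities exist. For $R\ge1$, let

$$\Phi(x)=(|x|^2-R^2)^2/R^2 .$$

In this section, $C_0,C_1,\dots$ depend only on $d$.

**Theorem 1.** *Let $d\ge2$ and let $R$ be sufficiently large. There are a smooth positive density $q$ on $\mathbb R^d$ and a constant $c$ such that the densities $q_O(x)=q(O^Tx)$, $O\in SO(d)$, form a regular family with $d(d-1)/2$ parameters, and*

$$S(x,O)=-\log q_O(x)+\Phi(x)-c\qquad\text{for all }x\text{ and }O. \tag{4}$$

*Only finitely many rotations fix $q$. Moreover, $D_{KL}(q\|g)\ge d\log R-C_0$ for every Gaussian density $g$.*

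Let $\Gamma$ be the group of signed permutation matrices. The proof uses the following existence lemma.

**Lemma 4.** *For every $R\ge1$, there are a constant $c$ and a smooth, positive, $\Gamma$-invariant function $\psi$ with $\int\psi^2=1$ and $\int|x|^2|\nabla\psi|^2<\infty$, such that*

$$2\triangle\psi+\psi\log\psi^2=(\Phi-c)\psi, \tag{5}$$

$$\int|\nabla\psi|^2+\int\Phi\psi^2+\int\psi^2|\log\psi^2|\le C_1. \tag{6}$$

*Proof.* [Theorem 1] Take $q=\psi^2$. Then $S=2\triangle\psi/\psi$, so Eq.(5) says that $S+\log q=\Phi-c$. Since $\Phi$ is radial, Eq.(4) follows.

We first show that $\psi$ is not radial. We have $\Phi\ge(|x|-R)^2$. By Eq.(6), the ball $|x|\le R/2$ therefore has probability at most $4C_1/R^2$, which is below $1/2$ for large $R$. If $\psi$ were radial, then for $r\ge R/2$,

$$\psi(r)^2\le2\int_r^\infty|\psi\psi'|\,ds\le\frac{2r^{1-d}}{|\mathbb S^{d-1}|}\,\|\psi\|_2\|\nabla\psi\|_2\le C_2R^{1-d}.$$

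This would give $\int\psi^2|\log\psi^2|\ge\frac12\log(R^{d-1}/C_2)$, which contradicts Eq.(6) for large $R$.

Next, let $\mathfrak h$ be the space of skew-symmetric matrices $M$ with $Mx\cdot\nabla\psi\equiv0$. It is invariant under conjugation by $\Gamma$. Suppose that $M\in\mathfrak h$ has $M_{ij}\ne0$, and let $\sigma_i$ flip the sign of coordinate $i$. Applying the map $M\mapsto M-\sigma_iM\sigma_i$, and then the corresponding map for $j$, produces $4M_{ij}(e_ie_j^T-e_je_i^T)$. Conjugating by permutations, we find that $\mathfrak h$ contains every skew-symmetric matrix. Then $\psi$ is radial, which we have excluded. Hence $\mathfrak h=0$, and the compact group of rotations fixing $q$ is finite.

At the identity, $V$ consists of the functions $u_M=Mx\cdot\nabla\log q$ with $M$ skew-symmetric. Its dimension is $d(d-1)/2$ because $\mathfrak h=0$. We have

$$Eu_M^2\le4\|M\|^2\int|x|^2|\nabla\psi|^2<\infty .$$

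Eqs.(1) and (4) give $Lu_M=-u_M$, and Lemma 1(a) with $g=1$ gives $Eu_M=0$. By rotation, the family is regular at every $O$.

Finally, $\Gamma$-invariance implies that $q$ has mean zero and covariance $\tau^2$ times the identity. The bound on the probability of $|x|\le R/2$ gives $d\tau^2\ge R^2/8$. The divergence $D_{KL}(q\|g)$ is minimized by the Gaussian with these moments, where it equals $\frac d2\log(2\pi e\tau^2)+\int q\log q$. Eq.(6) completes the proof. □

We make three observations.

1. The two methods have the same global optimizers on every data set, whatever distribution produced it. In particular, they respond identically to noise in the data. Whenever the terms are finite and integration by parts is valid,
$$D_F(p\|q_O)=2D_{KL}(p\|q_O)+c(p).$$

2. The density $q$ does not factor over any splitting $x=(y,z)$ into orthogonal subspaces. A factorization would make $S+\log q$ a function of $y$ plus a function of $z$, whereas $\Phi$ contains the term $2|y|^2|z|^2/R^2$. So the example contains no such Gaussian factor.

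3. Testing with a linear function shows that the Poincaré constant of $q$ is at least $R^2/(8d)$. Score matching is fully efficient here however large $R$ is.

## 4 Exact Families on the Line

The line has no continuous rotations, but it has many exact families of another kind. By Lemma 2, a regular one-parameter family is exact precisely when $\partial_\theta\ell$ is always an eigenfunction of the current generator. We read this as a differential equation for the density.

### 4.1 One parameter

**Theorem 2.** *Let $q$ be a smooth positive density on $\mathbb R$ whose distribution function $F$ satisfies*

$$\int_{\mathbb R}\frac{F(1-F)}{q}\,dx<\infty. \tag{7}$$

*Then $q$ belongs to infinitely many exact one-parameter families, with distinct spaces $V$ at $q$.*

Condition (7) concerns only the tails. It holds, for example, if $\log q$ agrees outside a bounded interval with a polynomial of degree at least four.

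Let $\mathcal C$ be the space of continuous functions on $\mathbb R$ with finite limits at $\pm\infty$, under the supremum norm. For $h\in\mathcal C$, put $q_h=qe^h/\int qe^h$, with expectation $E_h$. Define an operator $G_h$ by

$$(G_hf)'(x)=\frac1{q_h(x)}\int_x^\infty(f-E_hf)\,q_h,\qquad E_h[G_hf]=0. \tag{8}$$

**Lemma 5.** *Under Eq.(7), $G_h$ is a compact operator on $\mathcal C$ and depends smoothly on $h$ in operator norm. The operator $G_0$ has infinitely many nonzero eigenvalues, all positive and algebraically simple.*

*Proof.* [Theorem 2] Fix a nonzero eigenvalue of $G_0$. By Lemma 5 and the implicit function theorem, there are smooth maps $\kappa(h)>0$ and $\phi(h)\in\mathcal C\setminus\{0\}$, defined near $h=0$, with $G_h\phi(h)=\kappa(h)\phi(h)$. In particular $E_h\phi(h)=0$. For small $|\theta|$, solve the ordinary differential equation

$$\frac{dh_\theta}{d\theta}=\phi(h_\theta),\qquad h_0=0,$$

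in the Banach space $\mathcal C$. Write $q_\theta,\phi_\theta,\kappa_\theta$ for the corresponding objects at $h_\theta$. Then

$$\partial_\theta\log q_\theta=\phi_\theta,\qquad \kappa_\theta\,\phi_\theta'(x)=\frac1{q_\theta(x)}\int_x^\infty\phi_\theta q_\theta . \tag{9}$$

Fix a compact interval $J$. The maps $\theta\mapsto h_\theta$ and $\theta\mapsto\phi_\theta$ are smooth into $C^0(J)$. If both are smooth into $C^n(J)$, then Eq.(9) makes $\phi_\theta$ smooth into $C^{n+1}(J)$. The same follows for $h_\theta=\int_0^\theta\phi_t\,dt$. Hence $\log q_\theta(x)$ is jointly smooth.

Eq.(9) also gives $L\phi_\theta=-\phi_\theta/\kappa_\theta$. Since $\phi_\theta$ is bounded, nonzero and of mean zero, the family is regular and exact. Different eigenvalues of $G_0$ give different spaces $V$ at $q$. □

In these families, $\partial_\theta S=-\kappa_\theta^{-1}\partial_\theta\ell$. The two methods therefore have the same local optimizers on every data set. They may rank several local optimizers differently, which cannot happen in Theorem 1.

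### 4.2 Two or more parameters

This abundance ends with the second parameter.

**Theorem 3.** *If an exact family on $\mathbb R$ has $k\ge2$ parameters, then $k=2$ and every member is Gaussian.*

The proof shows that the derivatives of the functions in $V$ form a Lie algebra under the bracket $[a\,\partial_x,b\,\partial_x]=(ab'-ba')\partial_x$. It then uses a classical theorem of Lie; see [Olv95, Chapter 2].

**Lemma 6** (Lie). *Let $\mathfrak g$ be a Lie algebra of smooth vector fields near $x_0\in\mathbb R$, having the same finite dimension $k\ge3$ on every small interval around $x_0$. Suppose that some field in $\mathfrak g$ is nonzero at $x_0$. Then $k=3$, and in a suitable coordinate $y$ near $x_0$, $\mathfrak g=\{P(y)\partial_y:P\text{ a polynomial},\ \deg P\le2\}$.*

*Proof.* [Theorem 3] Fix $\theta$, and write $q=q_\theta$ and $w=\ell'$. We show that $w$ is affine.

By Lemma 2, $V$ has a basis with $L\phi_i=-\lambda_i\phi_i$ and $\lambda_i>0$. By Lemma 1, $\phi_i'\in L^2(q)$. The $\lambda_i$ are distinct. Indeed, if $\lambda_i=\lambda_j$, then $q(\phi_i\phi_j'-\phi_j\phi_i')$ is constant and integrable, hence zero, so $\phi_i$ and $\phi_j$ are proportional.

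No nonzero $f\in V$ is constant on an interval. Otherwise $L^nf$ would vanish there for all $n\ge1$, and so would each eigencomponent of $f$. Uniqueness for linear differential equations would then give $f=0$.

For $i\ne j$, the eigenvalue equations give

$$\Omega:=\phi_i'\phi_j''-\phi_j'\phi_i''=\lambda_i\phi_i\phi_j'-\lambda_j\phi_j\phi_i',\qquad (q\Omega)'=(\lambda_i-\lambda_j)\,q\,\phi_i'\phi_j'.$$

By Lemma 3, $\phi_i'\phi_j'\in V$. So there is $g_{ij}\in V$ with $Lg_{ij}=(\lambda_i-\lambda_j)\phi_i'\phi_j'$. The function $q(\Omega-g_{ij}')$ is constant and integrable, hence zero. Thus

$$\phi_i'\phi_j''-\phi_j'\phi_i''=\lambda_i\phi_i\phi_j'-\lambda_j\phi_j\phi_i'=g_{ij}'. \tag{10}$$

It follows that $\mathfrak g=\{f'\partial_x:f\in V\}$ is a Lie algebra, of dimension $k$ on every interval.

**The case $k\ge3$.** Work near a point where $\phi_1'\ne0$, and take the coordinate $y$ of Lemma 6. Regard

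$$\alpha=(y')^2,\qquad\omega=w/y'-y''/(y')^2$$

as functions of $y$. Each polynomial $P$ of degree at most two corresponds to exactly one $f_P\in V$, with $f_P'=P(y)/y'$. We have

$$\frac{df_P}{dy}=\frac P\alpha,\qquad Lf_P=P_y+\omega P. \tag{11}$$

Since $Lf_P\in V$, the function $\mathcal DP=\alpha\,(P_y+\omega P)_y$ is again a polynomial of degree at most two. Direct calculation gives

$$\alpha\omega=\mathcal Dy-y\,\mathcal D1,\qquad 2\alpha=\mathcal D(y^2)-2y\,\mathcal Dy+y^2\,\mathcal D1 .$$

So $\alpha$ is a polynomial of degree at most four, and $\omega$ is rational. As $L$ maps $V$ onto $V$, Eq.(11) shows that every function in $V$ is rational in $y$. Hence every $P/\alpha$ is the derivative of a rational function, and all its complex residues vanish.

If $\alpha$ had a root $r$ of multiplicity $m\le3$, then $P=(y-r)^{m-1}$ would give a nonzero residue. (Complex $P$ are allowed, by linearity.) Therefore $\alpha$ is either constant or a multiple of $(y-r)^4$ with $r$ real. In the first case $y$ is affine in $x$, and in the second $1/(y-r)$ is. In both cases, the functions $P(y)/y'$ are exactly the polynomials in $x$ of degree at most two.

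We may therefore take $y=x$. Then $\mathcal D1=w'$ and $\mathcal D(x^2)=2+(x^2w)'$ are polynomials of degree at most two, which forces $w$ to be affine near the chosen point. The set where $\phi_1'\ne0$ is dense, so $w''=0$ everywhere.

**The case $k=2$.** Order the eigenvalues so that $\gamma=\lambda_2/\lambda_1>1$, and write $\phi_1'\phi_2'=a\phi_1+b\phi_2$. Then

$$g_{12}=(\lambda_2-\lambda_1)(a\phi_1/\lambda_1+b\phi_2/\lambda_2).$$

Put $\delta=1/\lambda_1-1/\lambda_2>0$, $U=\phi_1-\delta b$ and $W=\phi_2+\delta a$. Eq.(10) and the definition of $a,b$ become

$$UW'=\gamma WU',\qquad U'W'=aU+bW.$$

On each component $J$ of $\{U\ne0\}$, the first equation makes $W$ a multiple of $|U|^\gamma$. The multiple is nonzero, because $\phi_2$ is not constant on $J$. The second equation then gives

$$(U')^2=\beta U+c_J|U|^{2-\gamma},\qquad\beta=b/\gamma, \tag{12}$$

where $c_J=0$ if and only if $a=0$.

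We claim that $U$ has a zero. If not, we may assume $U>0$ after changing the sign of $\phi_1$. Then $EU=-\delta b>0$, so $\beta<0$. The function $Z=U^{\gamma/2}$ satisfies

$$(Z')^2=\tfrac{\gamma^2}4\,(\beta U^{\gamma-1}+c_J).$$

Minimizing $Z+\varepsilon\sqrt{1+x^2}$ and letting $\varepsilon\to0$ gives points along which $Z\to\inf Z$ and $Z'\to0$. Hence $\beta(\inf U)^{\gamma-1}+c_J=0$. This makes $(Z')^2$ negative wherever $U>\inf U$, a contradiction.

Let $x_0$ be a zero of $U$. If $U'(x_0)=0$, then $U''(x_0)=-\lambda_1\phi_1(x_0)\ne0$, since $\phi_1$ and $\phi_1'$ cannot vanish together. So the zero is simple or double.

Suppose that $a\ne0$. At a double zero, $(U')^2-\beta U=O(|U|)$, which contradicts Eq.(12) because $2-\gamma<1$. At a simple zero, $(U')^2-\beta U$ has a finite nonzero limit, so $\gamma=2$.

Thus, whether or not $a=0$, the last term of Eq.(12) is constant on each $J$. Differentiating gives $2U''=\beta$ on a dense set, and hence everywhere. So $\phi_1$ is a polynomial of degree one or two. The function

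$$w=-(\phi_1''+\lambda_1\phi_1)/\phi_1'$$

is smooth on $\mathbb R$, so its denominator divides its numerator, and $w$ is affine.

In both cases every $q_\theta$ is Gaussian. Then $V$ consists of mean-zero polynomials of degree at most two, so $k\le2$. □

## 5 Location and Scale Parameters

We return to arbitrary $d$ and ask whether translations or dilations can play the role that rotations played in Theorem 1.

**Definition 2.** *A regular family has a* location parameter *if $\partial\ell/\partial x_j\in V_\theta$ for all $j$ and $\theta$. It has a* scale parameter *if $d+x\cdot\nabla\ell\in V_\theta$ for all $\theta$.*

These conditions hold, respectively, when the family can locally be parametrized as $f_\eta(x-\mu)$ or as $s^df_\eta(sx)$. The remaining parameters $\eta$ are unrestricted. Examples include mixtures with free component locations and independent component models with a free mixing matrix, wherever they are regular.

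**Theorem 4.** *If an exact family on $\mathbb R^d$ has a location parameter or a scale parameter, then every member is Gaussian.*

*Proof.* [Theorem 4] Let $\bar V=V\oplus\mathbb R$. Let $P$ be any coordinate $x_j$ in the location case, and $|x|^2/2$ in the scale case. The hypothesis says that $LP\in V$.

**Step 1: $\bar V$ is invariant under $\nabla P\cdot\nabla$.** Choose $f\in V$ with $Lf=LP$. By Lemma 1, $P-f$ is constant. Thus, for every $\theta$,

$$P=a_0(\theta)+\sum_ia_i(\theta)u_i .$$

The coefficients are smooth, as one sees by evaluating at $k+1$ suitable points. Since $P$ does not depend on $\theta$, differentiating in $\theta$ shows that $B(f,g)\in\bar V$ for all $g\in V$. As $L\bar V\subset\bar V$, Eq.(3) gives $\nabla P\cdot\nabla g\in\bar V$. From now on $\theta$ is fixed.

**Step 2: $\ell$ is a polynomial in $x$.** In the scale case, $D=x\cdot\nabla$ acts on the finite-dimensional space $\bar V$, and $(e^{tD}g)(x)=g(e^tx)$ for $g\in\bar V$. Choose $M$ with $\|e^{tD}\|\le e^{Mt}$ for $t\ge0$. For fixed $x$ and any multi-index $\nu$,

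$$|\partial^\nu g(x)|=e^{-t|\nu|}\,\bigl|(\partial^\nu e^{tD}g)(e^{-t}x)\bigr|=O(e^{(M-|\nu|)t})\qquad(t\to\infty).$$

So $\partial^\nu g=0$ when $|\nu|>M$. In particular $x\cdot\nabla\ell$ is a polynomial. Integrating along rays shows that $\ell$ is one too.

In the location case, the complexification $\bar V_{\mathbb C}$ is invariant under $L$ and all $\partial_j=\partial/\partial x_j$. It contains the complex span $\mathcal W$ of the derivatives $\partial^\nu\ell$, $|\nu|\ge1$. The identities

$$[\partial_j,L]=\nabla(\partial_j\ell)\cdot\nabla,\qquad[\partial_j,\nabla g\cdot\nabla]=\nabla(\partial_jg)\cdot\nabla$$

show that $\nabla g\cdot\nabla$ preserves $\bar V_{\mathbb C}$ for every $g\in\mathcal W$.

Suppose that $\ell$ is not a polynomial. Then the commuting operators $\partial_j$ are not all nilpotent on $\mathcal W$. So $\mathcal W$ contains a joint eigenfunction $e^{\zeta\cdot x}$ with $0\ne\zeta\in\mathbb C^d$, and also its conjugate. With the dot product extended bilinearly, the operator $\nabla e^{\zeta\cdot x}\cdot\nabla$ acts by

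$$e^{\eta\cdot x}\longmapsto(\zeta\cdot\eta)\,e^{(\eta+\zeta)\cdot x}.$$

Start from $\eta=\zeta$ if $\zeta\cdot\zeta\ne0$, and from $\eta=\bar\zeta$ otherwise. Under iteration, the factor $\zeta\cdot\eta$ never vanishes. We obtain infinitely many independent functions in $\bar V_{\mathbb C}$, a contradiction.

**Step 3: $\ell$ is quadratic.** Suppose that $\ell$ has degree $n\ge3$, with leading homogeneous part $\ell_n$. Let $\xi$ maximize $|\ell_n|$ on the unit sphere. Then $\nabla\ell_n(\xi)=n\ell_n(\xi)\xi\ne0$.

Let $g$ be a polynomial of degree $m\ge1$ whose leading part satisfies $g_m(\xi)\ne0$. The polynomial $Lg$ has degree at most $m+n-2$. Its homogeneous part of that degree is $\nabla\ell_n\cdot\nabla g_m$, whose value at $\xi$ is $nm\,\ell_n(\xi)g_m(\xi)\ne0$. So $Lg$ has the same property as $g$ and a larger degree.

The space $V$ contains such a $g$, namely $\xi\cdot\nabla\ell$ or $d+x\cdot\nabla\ell$. Repeated application of $L$ contradicts $\dim V<\infty$. Hence $\ell$ has degree at most two, and integrability makes $q_\theta$ Gaussian. □

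The two rigidity theorems give a strict lower bound on the variance of score matching.

**Corollary 1.** *Suppose that a regular family has a location parameter, or has a scale parameter, or has $d=1$ and $k\ge2$. Let $\mathcal O$ be the set of $\theta$ at which*

$$a^T\Sigma_{SM}\,a>a^T\Sigma_{ML}\,a\quad\text{for some }a\in\mathbb R^k.$$

*Then $\mathcal O$ is open, and its closure contains every $\theta$ for which $q_\theta$ is not Gaussian. If $\ell$ is real analytic, $\Theta$ is connected, and some member is not Gaussian, then $\mathcal O$ contains almost every $\theta$.*

*Proof.* By Lemma 2, $\theta\in\mathcal O$ exactly when, for some $i$, the values of $u_1,\dots,u_k,Lu_i$ at some $k+1$ points form a matrix with nonzero determinant. This is an open condition. Outside the closure of $\mathcal O$ the family is exact, so Theorem 3 or 4 applies there. Under the last hypotheses, one of these determinants is a nonzero analytic function of $\theta$, and its zero set has measure zero. □

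### 5.1 Relation with earlier work

The agreement for the full Gaussian family is due to Hyvärinen [Hyv05]. Forbes and Lauritzen [FL15] extended it to Gaussian models whose precision matrices range over a Jordan algebra. Koehler, Heckett and Risteski [KHR23] bounded the efficiency of score matching through isoperimetric constants, and [PRS+23] gave polynomial bounds for polynomial energies. These bounds do not determine when the efficiency loss is zero.

The closest work is that of Nagai and Yano [NY26]. They proved that score matching is efficient exactly when the Fisher scores $u_i$ and the Wasserstein scores $-L^{-1}u_i$ span the same space. They also gave the example $x^{2\beta}e^{-\theta x^2}$, noting that it contradicts part of [Ama16, Theorem 13.5]. That example is a non-Gaussian scale family vanishing at the origin, so positivity cannot be dropped from Theorem 4. Their criterion tests a given family at a given parameter. Theorems 1–4 address which families can satisfy it at all parameters.

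Several ingredients are borrowed. The link between affine deformations and linear or quadratic Wasserstein scores, used in Step 1 above, appears in [AM24]. Eq.(5) is a stationary logarithmic Schrödinger equation [BM76]. Finding non-radial solutions by minimizing under a finite symmetry group is a standard device, used for example in [Cof84]. The pointwise bound for radial functions is due to Strauss [Str77].

## 6 Conclusion

Score matching can coincide with maximum likelihood on smooth positive families that are far from Gaussian. On the line, the exact families are the Gaussian ones and the one-parameter curves that follow an eigenfunction of their own generator. In higher dimensions, a non-Gaussian exact family can contain all rotations of its members, but it cannot have a location or a scale parameter.

Some questions remain open. We have not classified exact families for $d\ge2$. In particular, we do not know whether one can have more than the $d(d+3)/2$ parameters of the Gaussian family; Theorem 3 excludes this for $d=1$. Corollary 1 shows that the efficiency loss is positive but does not bound its size. Finally, our examples come from a variational problem and a differential equation, and it would be useful to have examples in closed form.

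## Appendix

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $|x|\le1$ and to zero on $|x|\ge2$. Put $\chi_n(x)=\chi(x/n)$.

*Proof.* [Lemma 1] (a) Integrating $\chi_n^2fLf$ by parts and absorbing the cross term gives

$$E[\chi_n^2|\nabla f|^2]\le2E|fLf|+4E[f^2|\nabla\chi_n|^2].$$

So $\nabla f\in L^2(q)$, and likewise $\nabla g\in L^2(q)$. Now let $n\to\infty$ in

$$E[\chi_ngLf]=-E[\chi_n\nabla f\cdot\nabla g]-E[g\nabla\chi_n\cdot\nabla f].$$

(b) Testing $Lf=0$ against $\chi_n\arctan f$ gives

$$E\left[\chi_n\frac{|\nabla f|^2}{1+f^2}\right]\le\frac\pi2E\bigl[|\nabla\chi_n||\nabla f|\bigr]\le C\left(\frac{E|\rho|}n+\Pr(|x|\ge n)\right).$$

The right side tends to zero, so $\nabla f=0$. □

*Proof.* [Lemma 2] Nonzero elements of $V$ have mean zero, so they are not constant. Thus $I$ and $H$ are positive definite. By Lemma 1, $E[(Lu)u^T]=-H$. The residual of $Lu$ after orthogonal projection onto $V$ is therefore $r=Lu+HI^{-1}u$, and

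$$\Sigma_{SM}-\Sigma_{ML}=H^{-1}E[rr^T]H^{-1}\succeq0 .$$

So (ii) and (iii) are each equivalent to $r=0$. This implies (i) with $A=HI^{-1}$, and (i) implies (iv).

Suppose that (ii) fails, with $Lu_i\notin V$. The functions $u_1,\dots,u_k,Lu_i$ are independent and have mean zero, so every nonzero linear combination of them takes both signs. The origin is therefore interior to the convex hull of their joint range in $\mathbb R^{k+1}$. Some finite convex combination of their values then equals $(0,\dots,0,\varepsilon)$ with $\varepsilon>0$, so (iv) fails.

The last assertion follows from Lemma 1(a). □

*Proof.* [Lemma 3] We have $Lu_j=-\sum_mA_{jm}u_m$. Evaluating at $k$ points where the values of $u$ form an invertible matrix shows that $A$ is smooth. Differentiate in $\theta_i$, writing $\ell_{ij}$ for the second derivatives in $\theta$:

$$\nabla u_i\cdot\nabla u_j+L\ell_{ij}+\sum_mA_{jm}\ell_{im}=-\sum_m\frac{\partial A_{jm}}{\partial\theta_i}u_m .$$

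By bilinearity, this is Eq.(3).

Exchanging $f$ and $g$ and subtracting gives $B(Lf,g)-B(f,Lg)\in V$. For eigenfunctions with different eigenvalues, it follows that $B(f,g)\in V$. The last two terms in Eq.(3) then lie in $V$, and so does $\nabla f\cdot\nabla g$. □

*Proof.* [Lemma 4] Let $\mathcal H=\{\psi\in H^1(\mathbb R^d):|x|^2\psi\in L^2\}$. We minimize

$$\mathcal E(\psi)=2\int|\nabla\psi|^2+\int\Phi\psi^2-\int\psi^2\log\psi^2$$

over the $\Gamma$-invariant $\psi\in\mathcal H$ with $\int\psi^2=1$.

Let $\log_\pm$ denote the positive and negative parts of the logarithm. The Gagliardo-Nirenberg inequality gives

$$\int\psi^2\log_+\psi^2\le C\int|\psi|^{2+2/d}\le C'\|\nabla\psi\|_2, \tag{13}$$

with constants depending only on $d$. Hence

$$\mathcal E(\psi)\ge2\|\nabla\psi\|_2^2-C'\|\nabla\psi\|_2+\int\Phi\psi^2+\int\psi^2\log_-\psi^2 . \tag{14}$$

For a test function, take the normalized sum of $2d$ copies of a fixed radial bump of radius $1/2$, centered at the points $\pm Re_i$. Their supports are disjoint, and $\Phi\le9$ on them. So $\inf\mathcal E$ is bounded above independently of $R$.

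By Eq.(14), a minimizing sequence is bounded in $\mathcal H$. By Rellich's theorem and the weight $|x|^2$, the space $\mathcal H$ embeds compactly in $L^r$ for $|r-2|\le1/d$. Moreover,

$$|t\log t^2|\le C(|t|^{1-1/d}+|t|^{1+1/d}),$$

so the logarithmic term of $\mathcal E$ is continuously differentiable on $L^{2-1/d}\cap L^{2+1/d}$. The other two terms are weakly lower semicontinuous, so a minimizer exists. We may replace it by its absolute value. Eqs.(13) and (14) give Eq.(6).

The Lagrange multiplier rule gives Eq.(5) weakly against $\Gamma$-invariant test functions. Averaging over $\Gamma$ extends it to all test functions. The nonlinearity is subcritical and locally Hölder continuous, so interior elliptic regularity gives $\psi\in C^2$.

For positivity we use Vázquez's strong maximum principle [Vaz84]. It concerns a nonnegative $C^2$ solution of $\triangle\psi\le b(\psi)$ on a connected open set, where $b$ is continuous and nondecreasing, $b(0)=0$, and $\int_{0+}(s\,b(s))^{-1/2}ds=\infty$. Such a solution is either positive or identically zero.

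Near a zero of $\psi$, Eq.(5) gives this inequality with $b(s)=2s|\log s|$ for small $s$, which meets the conditions. So the zero set is open. It is also closed, and $\int\psi^2=1$, so it is empty. Elliptic regularity now gives $\psi\in C^\infty$.

Finally, put $\eta=(1+|x|^2)^{1/2}\chi_n$, whose gradient is bounded uniformly in $n$. Testing Eq.(5) against $\eta^2\psi$ yields

$$\int\eta^2|\nabla\psi|^2\le4\int\psi^2|\nabla\eta|^2+\int\eta^2\psi^2(|c|+\log_+\psi^2).$$

We have $\eta^2\log_+\psi^2\le\eta^4+(\log_+\psi^2)^2$ and $\psi^2(\log_+\psi^2)^2\le C\psi^{2+2/d}$. Since $\psi\in\mathcal H$, the right side is bounded uniformly in $n$. Hence $\int|x|^2|\nabla\psi|^2<\infty$. □

*Proof.* [Lemma 5] Put $(Tg)(x)=q(x)^{-1}\int_x^\infty(g-E_0g)\,q$. The integral is the covariance of $g$ with the indicator of $(x,\infty)$, so

$$|Tg|\le2\|g\|_\infty F(1-F)/q .$$

Thus $T$ is bounded from $\mathcal C$ to $L^1(\mathbb R)$. Eq.(8) reads

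$$(G_hf)'=e^{-h}\,T\bigl(e^h(f-E_hf)\bigr).$$

This shows that $G_h$ is bounded on $\mathcal C$ and smooth in $h$. For $\|f\|_\infty\le1$, these derivatives have a common integrable bound, so the Arzelà-Ascoli theorem on $[-\infty,\infty]$ gives compactness.

Write $G=G_0$. Eq.(8) gives $LGf=-(f-E_0f)$, and $q\,(Gf)'\to0$ at both ends of the line. Integration by parts yields

$$E_0[g\,Gf]=E_0[(Gg)'(Gf)'].$$

So $G$ is symmetric and nonnegative for the inner product of $L^2(q)$. Its nonzero eigenvalues are therefore positive and have no Jordan blocks. If $f,g$ are eigenfunctions for the same nonzero eigenvalue, then $q(fg'-gf')$ is constant and tends to zero at infinity. Thus $f$ and $g$ are proportional.

Given finitely many eigenfunctions, consider the closed invariant subspace of $\mathcal C$ orthogonal to them and to the constants. Choose $f$ in it with $\|f\|_{L^2(q)}=1$. Then $Gf\ne0$, because $LGf=-f$. Symmetry and the Cauchy-Schwarz inequality give $\|G^nf\|_{L^2(q)}^2\le\|G^{2n}f\|_{L^2(q)}$. Therefore

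$$\|G^{2^m}f\|_\infty\ge\|Gf\|_{L^2(q)}^{2^m}.$$

The restriction of $G$ has positive spectral radius. Being compact, it has a further nonzero eigenvalue. □

*Proof.* [Lemma 6] Choose a coordinate $s$, vanishing at $x_0$, with $\partial_s\in\mathfrak g$. The coefficients of the fields in $\mathfrak g$ form a $k$-dimensional space closed under $d/ds$. This is the solution space of a constant-coefficient equation of order $k$. Its nonzero elements are analytic, and their orders of vanishing at zero are exactly $0,\dots,k-1$. The bracket of fields of orders $k-2$ and $k-1$ has order $2k-4$. Hence $2k-4\le k-1$, and $k=3$.

Choose $Z\partial_s\in\mathfrak g$ with $Z=s^2+O(s^3)$. The bracket of $Z'\partial_s$ with $Z\partial_s$ has coefficient $2s^2+O(s^3)$, so

$$(Z')^2-ZZ''=2Z.$$

Differentiating shows that $(Z''-2)/Z$ is a constant $\kappa$. Thus $1,Z',Z$ span the solutions of $a'''=\kappa a'$.

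Let $b_1,b_2$ solve $b''=\kappa b/4$, with Wronskian one and $b_1(0)=1$. The functions $b_1^2,b_1b_2,b_2^2$ span the same solution space. In the coordinate $y=b_2/b_1$, the corresponding fields are $\partial_y$, $y\partial_y$ and $y^2\partial_y$. □
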